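\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the conditions for scale-free state
synchronization of linear multi-agent systems with and without local
bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stoorvogel, Saberi and Liu showed that one linear protocol can
synchronize identical stabilizable, detectable and neutrally stable
linear agents over every network with a directed spanning tree,
provided each agent knows a bound on its own in-degree. We give a short
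proof, which works in continuous and in discrete time. The protocol is
a small multiple of a stable filter that interpolates the adjoints of
the residues of the agent at its boundary poles. No observer or
Lyapunov function is used. We also prove their necessary conditions and
their results without local bounds, where the sufficient condition
requires a protocol with direct feedthrough. For agents with a single
input or a single output, and with feedthrough allowed, the conditions
obtained are necessary and sufficient.
\end{abstract}

\section{Introduction}

In the synchronization problem for multi-agent systems (MAS), agents
must reach a common trajectory using only measurements relative to
their neighbors, see for instance \cite{fax,ren,tuna}. A protocol that
works for one network may fail when the network grows \cite{tegling}. A
\textbf{scale-free} protocol is designed from the agent model alone,
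and must work for every network with a directed spanning tree.

Stoorvogel, Saberi and Liu \cite{ssl}, building on their paper
\cite{lss}, found that the existence of a linear scale-free protocol
depends on whether each agent knows a \textbf{local bound} on its
weighted in-degree. Stabilizability, detectability and the absence of
exponentially growing modes are always necessary. For agents which have
these properties and are not asymptotically stable, their
classification reads as follows.
\begin{itemize}
\item With local bounds, in either time domain, neutral stability is
sufficient. It is necessary if there is a single input or a single
output.
\item Without local bounds, a continuous-time agent with a single input
or a single output must be neutrally stable, weakly minimum phase and
of relative degree one.
\item Without local bounds, it suffices in continuous time that the
agent is neutrally stable, minimum phase and of uniform rank one. Here
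the protocol must be allowed a feedthrough term (Remark~\ref{rem:D}).
\item Without local bounds, there is no solution in discrete time.
\end{itemize}
We prove the whole classification, and number our theorems as in
\cite{ssl}.

The central construction of \cite{ssl} is Theorem~\ref{th4}, on
sufficiency with local bounds in continuous time. The proof there, the
only one we know, uses an observer, two Lyapunov functions, coordinates
that depend on a Laplacian eigenvalue, estimates of cross terms and the
invariance principle. Ours consists of one Lagrange interpolation, one
inequality and an eigenvector test. It relies only on the standard
Lemma~\ref{lem:red}(a), and can be read directly after it. With one
extra factor in the interpolation data it also gives the discrete-time
Theorem~\ref{th7}. That theorem, Theorem~\ref{th2} and the main step of
the necessity proofs are taken from \cite{lss} in \cite{ssl}. We use no
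result of either paper. As a by-product, Theorem~\ref{th2}(b) shows
that the conditions in the second item above are also sufficient when
feedthrough is allowed.

Several ideas come from earlier work. The closest design is that of
Wang, Chen and Qiu \cite{wang}, who synchronize heterogeneous
continuous-time agents by low-gain controllers fitted to the residues
at the imaginary poles. Their agents are square with nonsingular
residues, whereas we need residues of any shape and rank, and one gain
for all networks. Splitting a loop into a positive real part and a
bounded part is familiar from low-gain regulation
\cite{hamalainen,rebarber}, where the imaginary poles belong to the
controller. Proskurnikov and Mazo \cite{proskurnikov} showed, for
strongly connected graphs, that a bound on the in-degrees compensates
for a shortage of passivity. The shift by $\frac12$ in discrete time
appears in \cite{zhang}. Deriving necessary conditions from positive
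realness is the idea of \cite{lss,ssl}, and the proof of
Theorem~\ref{th5} is that of \cite{ssl}.

\subsection*{Notation and background}

We write $X^*$ for the conjugate transpose of $X$, and set
\[
\Omega=\{s\in\C:\re s\ge0\}\ \text{(continuous time)},\qquad
\Omega=\{s\in\C:|s|\ge1\}\ \text{(discrete time)}.
\]
A matrix is \emph{stable} if it has no eigenvalue in $\Omega$. It is
\emph{neutrally stable} if its eigenvalues in $\Omega$ are semisimple
and lie on the boundary. A system $(A,B,C)$ is stabilizable if
$(sI-A\;\;B)$ is surjective for all $s\in\Omega$. It is detectable if
$Ax=sx$, $Cx=0$ and $s\in\Omega$ imply $x=0$.

Let $G(s)=C(sI-A)^{-1}B$. For a stabilizable and detectable system, the
invariant zeros in $\Omega$ are the Smith--McMillan zeros of $G$ in
$\Omega$, with the same multiplicities \cite{kailath}. The system is
\emph{minimum phase} if there are none. It has \emph{uniform rank one},
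meaning that all infinite zeros have order one, if the normal rank of
$G$ equals $\rank CB$.

We call a system \emph{single-channel} if it has a single input or a
single output. Its zeros in $\Omega$ are then the points where $G$
vanishes. It is \emph{weakly minimum phase} if these are simple and lie
on the boundary, and it has \emph{relative degree one} if $CB\ne0$.

A weighted directed graph has weights $a_{ij}\ge0$, with $a_{ii}=0$ and
with $a_{ij}>0$ for an edge from $j$ to $i$. Its Laplacian
$L=[\ell_{ij}]$ has $\ell_{ij}=-a_{ij}$ for $i\neq j$, and the
in-degrees $\ell_{ii}=\sum_j a_{ij}$ on the diagonal. If the graph has
a directed spanning tree, then $0$ is an algebraically simple
eigenvalue of $L$, with eigenvector $\mathbf1$ \cite{ren}.

\section{Multi-agent systems and local bounds on neighborhoods}

The agents and their measurements are
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad
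\zeta_i=\sum_{j=1}^N\ell_{ij}y_j,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. Here $x^+$ stands for
$\dot x(t)$ or $x(t+1)$. Every agent applies the same real protocol
\begin{equation}\label{protocol}
\chi_i^+=A_c\chi_i+B_cw_i,\qquad u_i=-F_c\chi_i-D_cw_i,
\end{equation}
and we write $K(s)=D_c+F_c(sI-A_c)^{-1}B_c$. \emph{State
synchronization} means that $x_i(t)-x_j(t)\to0$ for all $i,j$ and all
initial states of agents and protocols.

\begin{problem}[without local bounds]\label{p1}
Find a protocol \eqref{protocol} which, with $w_i=\zeta_i$, gives state
synchronization for every $N$ and every graph with a directed spanning
tree.
\end{problem}

\begin{problem}[with local bounds]\label{p2}
Find a protocol \eqref{protocol} which, with $w_i=\zeta_i/(1+q_i)$,
gives state synchronization for every $N$, every graph with a directed
spanning tree and all bounds $q_i>\ell_{ii}$.
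\end{problem}

If $A$ is stable, then $u_i=0$ solves both problems. We omit this case
from the sufficiency proofs.

\begin{remark}\label{rem:D}
The protocols displayed in \cite{ssl} have $D_c=0$, although Examples 1
and 2 there use static protocols. All theorems below except
Theorem~\ref{th2} hold whether or not $D_c=0$ is imposed.
Theorem~\ref{th2} is false if it is imposed, already for $G(s)=1/s$, as
\eqref{feed} will show.
\end{remark}

Put $\kappa=0$ for Problem~\ref{p1} and $\kappa=\frac12$ for
Problem~\ref{p2}, and define
\[
\Lambda=\{\lambda\ne0:\re(1/\lambda)>\kappa\},\qquad
M_\lambda=\begin{pmatrix}A-\lambda BD_cC&-BF_c\\
\lambda B_cC&A_c\end{pmatrix}.
\]
Thus $\Lambda$ is the half plane $\re\lambda>0$ or the disc
$|\lambda-1|<1$. The next lemma is the usual reduction to a single
agent \cite{fax}. Part (b) is needed only for the necessary conditions.

\begin{lemma}\label{lem:red}
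Consider either problem, in either time domain.
\begin{enumerate}
\item[(a)] If $M_\lambda$ is stable for all $\lambda\in\Lambda$, the
protocol is a solution.
\item[(b)] If there is a solution, there is one with the same $D_c$ for
which $M_\lambda$ is stable for all $\lambda\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar L=L$ in Problem~\ref{p1} and $\bar L=\diag(1+q_i)^{-1}L$ in
Problem~\ref{p2}. This is the Laplacian of a graph with the same edges,
and the network has state matrix
$I\otimes M_0+\bar L\otimes(M_1-M_0)$.

(a) By Gershgorin's theorem, an eigenvalue $\lambda\ne0$ of $\bar L$
satisfies $|\lambda-e|\le e$ for some diagonal entry $e$. Hence
$\re(1/\lambda)\ge1/(2e)>\kappa$. Triangularize $\bar L$ in a basis
starting with $\mathbf1$. Modulo the synchronized states, the network
is then block triangular with these stable $M_\lambda$ on the diagonal.

(b) Deleting the unobservable part of $(BF_c,A_c)$ does not affect the
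$x_i$, so we may assume that this pair is observable.

Every $\lambda\in\Lambda$ is an eigenvalue of some admissible $\bar L$.
Indeed, if $|1-\lambda|<1$, then $1-\lambda$ lies inside the polygon of
$N$th roots of unity for large $N$. So
$1-\lambda=\sum_{k=0}^{N-1}c_k\omega^k$, with $\omega$ a primitive
root, $c_k>0$ and $\sum c_k=1$. The circulant Laplacian
$\bar L=I-[c_{j-i}]$ has the eigenvalue $\lambda$, with eigenvector
$v=(\omega^j)_j$. It arises in Problem~\ref{p2} from $q_i=1/c_0$ and
$L=(1+1/c_0)\bar L$, for which $\ell_{ii}=q_i-c_0$. For
Problem~\ref{p1}, take positive multiples of these matrices.

Suppose that $\xi=(x,\chi)$ satisfies $M_\lambda\xi=s\xi$ with
$s\in\Omega$. The complex network trajectory from $v\otimes\xi$ is
$e^{st}v\otimes\xi$ or $s^tv\otimes\xi$. Its real and imaginary parts
synchronize and $v$ is not constant, so $x=0$. Then $BF_c\chi=0$ and
$A_c\chi=s\chi$, so $\chi=0$.
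\end{proof}

The necessary conditions also use a classical property of positive real
functions.

\begin{lemma}\label{lem:pole}
Let $h$ be rational, with $\re h$ bounded below on $\Omega$ outside a
finite set. Then the poles of $h$ in $\Omega$ are simple and lie on the
boundary.
\end{lemma}

\begin{proof}
Let $h(s)\sim c(s-s_0)^{-k}$ at a pole $s_0\in\Omega$. The set $\Omega$
contains a closed half disc centered at $s_0$, and a full disc if $s_0$
is interior. If $k\ge2$ or $s_0$ is interior, then $c(s-s_0)^{-k}$ is
negative along one of its radii, and there $\re h\to-\infty$.
\end{proof}

\section{Continuous-time results}

\subsection{Scale-free synchronization without local bounds}

\subsubsection{Necessary conditions}

\begin{theorem}\label{th1}
Suppose that Problem~\ref{p1} is solvable in continuous time. Then the
agent is stabilizable and detectable, and the eigenvalues of $A$ lie in
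the closed left half plane. If the agent is single-channel and $A$ is
not stable, then the agent is also neutrally stable, weakly minimum
phase and of relative degree one.
\end{theorem}

\begin{proof}
Take a protocol as in Lemma~\ref{lem:red}(b). Steps 1 and 2 are valid
for both problems and both time domains.

\emph{Step 1.} If $Ax=sx$ and $Cx=0$ with $x\neq0$, then $(x,0)$ is an
eigenvector of every $M_\lambda$ for the eigenvalue $s$. This gives
detectability, and the same argument with left eigenvectors gives
stabilizability. Letting $\lambda\to0$ shows that the block triangular
matrix $M_0$, and hence $A$, has no eigenvalue in the interior of
$\Omega$.

\emph{Step 2.} Let the agent be single-channel, and put
\[
d=\det(sI-A)\det(sI-A_c),\qquad h=\tr KG,\qquad f=dh.
\]
Since $KG$ has rank at most one, a Schur complement gives
\[
\det(sI-M_\lambda)=d\det(I+\lambda KG)=d+\lambda f .
\]
So $d$ and $f$ are polynomials with no common zero in $\Omega$.
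Moreover $\re h(s)\ge-\kappa$ whenever $s\in\Omega$ and $d(s)\neq0$,
because otherwise $\lambda=-1/h(s)$ belongs to $\Lambda$ and makes $s$
an eigenvalue. By Lemma~\ref{lem:pole} applied to $h=f/d$, the zeros of
$d$ in $\Omega$ are simple and lie on the boundary. Hence $A$ is
neutrally stable.

\emph{Step 3.} Now let time be continuous, $\kappa=0$, and $A$ not
stable. Then $h$ has a pole, so $h\not\equiv0$, and $1/h$ also has
nonnegative real part on $\Omega$. By Lemma~\ref{lem:pole}, the zeros
of $h$ in $\Omega$, which are those of $f$, are simple and imaginary.
Since $dK$ is a polynomial matrix, $f=\tr(dK\,G)$ vanishes at each zero
of $G$ to at least the same order. So the agent is weakly minimum
phase. Finally, Lemma~\ref{lem:pole} applied to $1/h(1/s)$ shows that
the zero of $h$ at infinity is simple, that is,
\begin{equation}\label{feed}
0\ne\lim_{s\to\infty}sh(s)=\tr(D_cCB).
\end{equation}
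Thus $CB\ne0$, and also $D_c\ne0$.
\end{proof}

\subsubsection{Sufficient conditions}

\begin{theorem}\label{th2}
With feedthrough allowed, Problem~\ref{p1} is solvable in continuous
time if $A$ is stable, or if the agent is stabilizable, detectable,
neutrally stable and either
\begin{enumerate}
\item[(a)] minimum phase and of uniform rank one, or
\item[(b)] single-channel, weakly minimum phase and of relative degree
one.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (a) is the statement in \cite{ssl}, and case (b) is the converse
of Theorem~\ref{th1} for single-channel agents. For scalar $G$ the
protocol is just $K=\phi/G$, where $\phi$ is a reactance function in
the sense of Foster \cite{foster}.
\end{remark}

\begin{proof}
The real proper rational functions without poles in $\Omega$ form a
principal ideal domain \cite{vidyasagar}. Clearing denominators and
taking the Smith form gives
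\[
G=U\hat GV,\qquad \hat G=\diag(g_1,\dots,g_\rho,0),
\]
where $U^{\pm1}$ and $V^{\pm1}$ have entries in this ring and $\rho$ is
the normal rank of $G$. In $\Omega$, the poles and zeros of the $g_i$
are those of $G$, so they are simple and imaginary. The limit of
$s\hat G(s)$ at infinity is $U(\infty)^{-1}CBV(\infty)^{-1}$, which has
rank $\rho$. So each $g_i$ has relative degree one.

Let $P$ and $Z$ be the sets of poles and zeros of $G$ in $\Omega$. In
case (a), $Z$ is empty and we put $\phi=\sum_{\alpha\in P}1/(s-\alpha)$.
In case (b), $\rho=1$, so $P$ and $Z$ are disjoint. Enlarge them,
symmetrically about the origin, to finite sets whose points alternate
along the imaginary axis, starting and ending in $P$. Put
$\phi=\prod_{\beta\in Z}(s-\beta)/\prod_{\alpha\in P}(s-\alpha)$; the
alternation makes all residues positive. In both cases $\phi$ is real
and strictly proper, has a pole at each point of $P$, vanishes on $Z$,
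and satisfies $\re\phi\ge0$ on $\Omega\setminus P$.

Let \eqref{protocol} be a minimal realization of the proper matrix
\[
K=V^{-1}\diag(\phi/g_1,\dots,\phi/g_\rho,0)\,U^{-1},
\]
and let $\lambda\in\Lambda$. Feedback preserves stabilizability and
detectability, so every eigenvalue of $M_\lambda$ in $\Omega$ is a pole
of the closed-loop transfer matrix
$\left(\begin{smallmatrix}I&\lambda K\\-G&I\end{smallmatrix}\right)^{-1}$.
After conjugation by $\diag(V,U^{-1})$, the nonconstant entries of this
matrix are
\[
\frac1{1+\lambda\phi},\qquad \frac{g_i}{1+\lambda\phi},\qquad
-\frac1{g_i}\cdot\frac{\lambda\phi}{1+\lambda\phi}.
\]
Since $\re(\phi+1/\lambda)>0$, the function $1+\lambda\phi$ has no zero
in $\Omega$. The poles and zeros of $g_i$ in $\Omega$ are cancelled by
those of $\phi$. So no entry has a pole in $\Omega$, and
Lemma~\ref{lem:red}(a) applies.
\end{proof}

\subsection{Scale-free synchronization with local bounds}

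\subsubsection{Necessary conditions}

\begin{theorem}\label{th3}
Suppose that Problem~\ref{p2} is solvable in continuous time. Then the
agent is stabilizable and detectable, and the eigenvalues of $A$ lie in
the closed left half plane. A single-channel agent is also neutrally
stable.
\end{theorem}

\begin{proof}
This was shown in Steps 1 and 2 of the proof of Theorem~\ref{th1}.
\end{proof}

\subsubsection{Sufficient conditions}

\begin{theorem}\label{th4}
Let a continuous-time agent, with any number of inputs and outputs, be
stabilizable, detectable and neutrally stable. (This includes every
agent with $A$ stable.) Then Problem~\ref{p2} has a solution, with
$A_c$ stable and $D_c=0$.
\end{theorem}

\begin{proof}
Let $s_1,\dots,s_r$ be the distinct eigenvalues of $A$ in $\Omega$.
They are semisimple, so $(sI-A)^{-1}$ has a simple pole at $s_k$. Its
residue $\Pi_k$ is the projection onto $\ker(s_kI-A)$ along
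$\im(s_kI-A)$, and the residue of $G$ is $R_k=C\Pi_kB$.

\emph{The protocol.} By Lagrange interpolation there is a unique
polynomial matrix $Q$ of degree less than $r$ such that
$K_0(s)=Q(s)/(s+1)^r$ satisfies
\begin{equation}\label{interp}
K_0(s_k)=R_k^*,\qquad k=1,\dots,r.
\end{equation}
It is real, because the data are invariant under complex conjugation.
Then
\begin{equation}\label{split}
K_0(s)G(s)=\sum_{k=1}^r\frac{R_k^*R_k}{s-s_k}+E(s),
\end{equation}
where $E$ is strictly proper and has no pole in $\Omega$. So
$\|E(s)\|\le\gamma$ on $\Omega$ for some $\gamma>0$. Since
$\re\frac1{s-s_k}\ge0$ there, we obtain
\begin{equation}\label{key}
\re\,u^*K_0(s)G(s)u\ge-\gamma\|u\|^2
\qquad(u\in\C^m,\ s\in\Omega\setminus\{s_1,\dots,s_r\}).
\end{equation}
Let \eqref{protocol} be a minimal realization of $K=K_0/(2\gamma)$. It
has $A_c$ stable and $D_c=0$.

\emph{Stability.} Let $\re(1/\lambda)>\frac12$, and suppose that
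$\xi=(x,\chi)$ satisfies $M_\lambda\xi=s\xi$ with $s\in\Omega$. Then
$\chi=\lambda(sI-A_c)^{-1}B_cCx$, so by Lemma~\ref{lem:red}(a) it is
enough to show that $x=0$. With $u=-F_c\chi$ we have
\begin{equation}\label{eig}
(sI-A)x=Bu,\qquad u=-\lambda K(s)Cx.
\end{equation}

If $s$ is not one of the $s_k$, then $u/\lambda=-K(s)G(s)u$, and
\eqref{key} gives $\re(1/\lambda)\|u\|^2\le\frac12\|u\|^2$. Hence
$u=0$, and so $x=0$.

If $s=s_k$, multiplying the first equation of \eqref{eig} by $C\Pi_k$
gives $R_ku=0$. By \eqref{interp}, $u$ equals $R_k^*Cx$ times a nonzero
scalar. As $\ker R_k\cap\im R_k^*=\{0\}$, we get $u=0$. Thus
$Ax=s_kx$ and $R_k^*Cx=0$. By stabilizability, $x=(s_kI-A)z+Bv$ for
some $z$ and $v$, so $Cx=C\Pi_kx=R_kv$. As
$\ker R_k^*\cap\im R_k=\{0\}$, we get $Cx=0$. Detectability gives
$x=0$.
\end{proof}

\section{Discrete-time results}

\subsection{Scale-free synchronization without local bounds}

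\begin{theorem}\label{th5}
In discrete time, Problem~\ref{p1} is solvable if and only if $A$ is
stable.
\end{theorem}

\begin{proof}
For necessity we argue as in \cite{ssl}. Take a protocol as in
Lemma~\ref{lem:red}(b). The coefficients of $\det(sI-M_\lambda)$ are
polynomials in $\lambda$. They are bounded for $\lambda>0$, since all
roots lie in the unit disc, so they are constant. Hence $M_0$ is
stable, and so is $A$.
\end{proof}

\subsection{Scale-free synchronization with local bounds}

\subsubsection{Necessary conditions}

\begin{theorem}\label{th6}
Suppose that Problem~\ref{p2} is solvable in discrete time. Then the
agent is stabilizable and detectable, and the eigenvalues of $A$ lie in
the closed unit disc. A single-channel agent is also neutrally stable.
\end{theorem}

\begin{proof}
This too was shown in Steps 1 and 2 of the proof of Theorem~\ref{th1}.
\end{proof}

\subsubsection{Sufficient conditions}

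\begin{theorem}\label{th7}
Let a discrete-time agent, with any number of inputs and outputs, be
stabilizable, detectable and neutrally stable. (This includes every
agent with $A$ stable.) Then Problem~\ref{p2} has a solution, with
$A_c$ stable and $D_c=0$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{th4}, take $K_0(s)=Q(s)/s^r$ with
$K_0(s_k)=s_kR_k^*$. The $k$th term of the sum in \eqref{split} gains
the factor $s_k$, and
\[
\re\frac{s_k}{s-s_k}=-\frac12+\frac{|s|^2-1}{2|s-s_k|^2}\ge-\frac12
\qquad(s\in\Omega\setminus\{s_k\}).
\]
So \eqref{key} holds for any positive
$\gamma\ge\sup_\Omega\|E\|+\frac12\sum_k\|R_k\|^2$. The stability
argument is unchanged.
\end{proof}

\section{Numerical example}

\subsection{Agent model}

The continuous-time agent simulated in \cite{ssl} is
\[
A=\begin{pmatrix}0&1&1\\-1&0&1\\0&0&0\end{pmatrix},\quad
B=\begin{pmatrix}0\\2\\-1\end{pmatrix},\quad
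C=\begin{pmatrix}1&0&0\end{pmatrix},\quad
G(s)=\frac{s-1}{s(s^2+1)}.
\]
It has a zero at $1$, so Theorem~\ref{th1} excludes a design without
local bounds. The residues of $G$ at $0$ and $\pm\mathrm i$ are $-1$
and $(1\mp\mathrm i)/2$.

\subsection{Protocol design}

Solving \eqref{interp} gives $Q(s)=s^2-1$, so $K_0(s)=(s-1)/(s+1)^2$
and
\[
K_0(s)G(s)=\frac1s+\frac{s}{s^2+1}-\frac2{s+1}-\frac2{(s+1)^2}.
\]
The last two terms form $E$, and we can take $\gamma=4$. Hence
Problem~\ref{p2} is solved by the second-order protocol
\[
\dot\chi_i=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}\chi_i
+\frac1{1+q_i}\begin{pmatrix}0\\1\end{pmatrix}\zeta_i,\qquad
u_i=\frac18\begin{pmatrix}1&-1\end{pmatrix}\chi_i .
\]

\section{Conclusion}

Local bounds improve the constraint on the nonzero Laplacian eigenvalues
from $\re(1/\lambda)>0$ to $\re(1/\lambda)>\frac12$. Once the gain is
scaled down, this margin absorbs any bounded part of the loop. For a
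stabilizable, detectable and neutrally stable agent it only remains to
make finitely many residues positive semidefinite, and interpolation
does this.

For single-channel agents, with feedthrough allowed, the necessary and
the sufficient conditions agree for both problems and both time
domains. For agents with several inputs and several outputs, the gaps
in \cite{ssl} between the two sets of conditions remain.

\end{document}
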